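# Optimal test-time scaling under Gaussian reward tails: a sixth-root law for recursive search

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Qian and Mou (2026) model the reward of an LLM completion as having a Gaussian upper tail at every intermediate state. In a two-stage example, they show that tail-guided search with $N$ rollouts matches best-of-$N^{1+\gamma}$, and they leave recursive search open. We determine, up to logarithmic factors, what their tail assumption is worth when search may branch anywhere in a long response. We assume in addition that the intermediate steps together resolve a constant fraction of the tail variance, and that no single step resolves much of it. The dynamics are otherwise arbitrary and unknown.

For sufficiently fine steps, a recursive tail-guided search gains $\tilde\Omega(N^{1/6})$ standard deviations, which matches best-of-$\exp(\tilde\Omega(N^{1/3}))$. We prove that no adaptive algorithm improves this exponent on long responses, even if it can query the exact value function at $N$ states. We also give the minimax dependence on response length and step size.

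## 1 Introduction

Extra computation at inference time is a standard way to improve the answers of a large language model (LLM) (Brown et al., 2024; Snell et al., 2024). The simplest method, best-of-$N$ (BoN), draws $N$ responses and keeps the one with the highest reward. When rewards have Gaussian tails, it gains only about $\sqrt{2\log N}$ standard deviations.

Li, Qian and Mou (2026) observed that completions of a partial response do have approximately Gaussian reward tails. The location and scale of the tail are cheap to estimate, and they predict the BoN curve of that partial response. Their Scaling-Law Guided (SLG) search uses this prediction once, to select one intermediate state. This raises a basic question: **how far can predictable tails take a search that may branch at any depth, as often as it likes?**

The difficulty is that the tail assumption describes each state separately. It gives no model of how the parameters evolve. The steps that matter may fall in different places on different trajectories, and a response may have far more steps than the search has rollouts.

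We answer the question in the minimax sense. Suppose a response has $H$ steps, each resolving at most a fraction $\epsilon^2$ of the tail variance, and put $\rho=H\epsilon^2$. A large $\rho$ means that the important steps can be sparse. Up to logarithmic factors, the optimal gain in standard deviations is

$$
G=\min\Big\{\frac1\epsilon,\ \max\Big\{N^{1/6},\ \Big(\frac N\rho\Big)^{1/4}\Big\}\Big\}. \tag{1}
$$

Our contributions are as follows.

- **An algorithm.** Recursive SLG attains (1) on every model in the class, using outcome rewards alone. It amplifies compute by a stretched exponential, where two-stage SLG gives a polynomial.
- **A matching limit.** No adaptive algorithm beats (1) once $\rho$ exceeds a logarithm. With fine steps and $\rho\ge\log M$, matching best-of-$M$ therefore takes $\tilde\Theta(\log^3M)$ rollouts in the worst case.
- **The bottleneck.** On long responses, exact queries of the expected reward leave the exponent at $1/6$. Exact queries of the tail *scale* raise it to at least $1/4$.

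Section 2 sets up the problem. Section 3 shows what the tail assumption implies along a trajectory. Section 4 gives the algorithm and the main theorems, and Section 5 discusses limitations. Proofs are in the appendices.

**Notation.** $\Phi$ is the standard normal CDF and $\bar\Phi=1-\Phi$. We take $N,H\ge2$ and write $\Lambda=\log(NH)$. A tilde hides powers of $\Lambda$. We set $t_*=\min\{N^{-1/3},\sqrt{\rho/N}\}$, so that $G=\min\{1/\epsilon,\,t_*^{-1/2}\}$.

### 1.1 Related work

**Test-time scaling laws.** The tail assumption, and the idea of steering search with estimated tail parameters, are due to Li et al. (2026). Their guarantees concern a single layer of intermediate states.

**Test-time search algorithms.** Rohatgi et al. (2025), Zhu and Lu (2026) and Golowich et al. (2026) analyze backtracking and particle methods. They assume a process reward model that approximates the value function of the target distribution, and their costs are polynomial in the horizon. Wolf et al. (2026) obtain exponential gains when self-reflection locates early errors. Our algorithm has neither source of guidance, and it attains the sixth-root rate with only logarithmic dependence on $H$.

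Luo et al. (2024) bisect a trajectory with Monte Carlo rollouts to find its first error. We use the same device on the tail variance. Reaching a rare event through many likely stages is the idea behind splitting (Kahn and Harris, 1951) and "go with the winners" (Aldous and Vazirani, 1994).

**Search in random trees.** The closest mathematical work is by Addario-Berry and Maillard (2018); see also Pemantle (2009). They study Gaussian trees whose variances are a deterministic function of depth. Their algorithm reaches order $\sqrt H$ standard deviations with $H^{2+o(1)}$ leaf queries, which corresponds to the fourth-root term of (1) with $\rho$ bounded.

Here the variance depends on the state. That produces the dependence on $\rho$ and the sixth root. Our impossibility proof borrows their strategy of localizing to one atypical block. It combines this with an insertion-tolerance argument of the kind used for point processes (Holroyd and Soo, 2013).

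## 2 Problem setup

**Generation process and states.** A trajectory is a Markov chain $x=s_0\to s_1\to\dots\to s_H\to y$. Here $x$ is the prompt, $s_h$ is a partial response and $y$ is the final response. A step may be as short as one token. We write $R_s$ for the reward of a random completion of $s$.

**Search algorithms.** One unit of budget buys one *rollout*. The algorithm picks the prompt or any state on an earlier trajectory, generates a fresh completion, and observes its reward. The trajectory of a rollout includes its inherited prefix.

States are opaque: the algorithm refers to them by rollout and depth. Its choices may depend arbitrarily on past rewards and a random seed. This covers BoN and SLG, as well as beam search, Monte Carlo tree search and particle methods driven by rollout rewards.

**Objective.** If algorithm $\mathcal A$ observes rewards $R_1,R_2,\dots$ in at most $N$ rollouts, its value is $V_N(\mathcal A)=\mathbb E\max_iR_i$.

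## 3 Tracking scaling laws along a trajectory

### 3.1 Tail assumption

**Assumption 1 (Gaussian tail; Li et al., 2026).** There is $\alpha\in(0,1/2]$ such that every state $s$ has parameters $\mu(s)$ and $\sigma(s)>0$ with

$$
\mathbb P(R_s>r)=\bar\Phi\Big(\frac{r-\mu(s)}{\sigma(s)}\Big)\quad\text{whenever the right side is at most }\alpha.
$$

We choose units so that $\mu(x)=0$ and $\sigma(x)=1$, and assume $\mathbb ER_x^2\le C_R$ for some $C_R\ge1$.

The body of each distribution is unrestricted, so $\mu(s)$ need not be its mean. We call $\mu(s)$ the *location* and $w(s)=\sigma(s)^2$ the *tail variance*.

**Assumption 2 (Gradual resolution).** There is $\epsilon\in(0,1]$ such that, along every trajectory,

$$
w(s_{h-1})-w(s_h)\le\epsilon^2\ \text{ for all }h,\qquad w(s_H)\le\tfrac34 .
$$

Some condition of this kind is needed, since intermediate states are useless if one step decides the whole reward. The assumption forces $\rho\ge1/4$. Let $\mathcal M(H,\epsilon)$ be the class of models satisfying both assumptions.

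### 3.2 Estimation and ascent

The tail assumption constrains the dynamics, because each state's reward distribution is the average of those of its successors.

**Lemma 1.** *Under Assumption 1, let $\kappa=\log(1/\alpha)$.*

*(a) For all $\theta>0$, $\ \big|\log\mathbb Ee^{\theta R_s}-\theta\mu(s)-\theta^2w(s)/2\big|\le\kappa$.*

*(b) The tail variance is almost surely nonincreasing along a rollout.*

*(c) For $\eta,\zeta\in(0,1/2)$, both $\mu(s)$ and $w(s)$ can be estimated to within $\eta$, with probability at least $1-\zeta$, from $C_\alpha\eta^{-2}\log(1/\zeta)$ rollouts.*

For a rollout from $s$, write $\Delta_h=\mu(s_h)-\mu(s)$ for the location gained and $\tau_h=w(s)-w(s_h)$ for the variance spent. The next lemma shows that variance can be exchanged for location at rate $1/\sqrt t$, at any scale $t\ge\epsilon^2$.

**Lemma 2 (Ascent).** *Under Assumptions 1 and 2 there is $p_\alpha\in(0,\alpha]$, depending only on $\alpha$, with the following property. For every state $s$ and every $t\ge\epsilon^2$, a rollout from $s$ satisfies, with probability at least $p_\alpha$,*

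$$
\Delta_h\ge\frac{\tau_h}{\sqrt t}-\sqrt t\qquad\text{for all $h$ with }\tau_h\le8t. \tag{2}
$$

See Appendix A for both proofs. The bound (2) holds at all these depths simultaneously. This matters because bisection chooses a depth after inspecting later parts of the trajectory.

## 4 Recursive Scaling-Law Guided search

### 4.1 The algorithm

The search maintains a current state, the *anchor*. Each stage raises its location by $\sqrt t$ and spends variance of order $t$, up to a logarithm. There are two ways to control that spending. The search can measure the remaining variance directly, or it can check at regular intervals that the location has not wandered.

**Algorithm 1 (Recursive SLG).** Set

$$
K=\lceil5\Lambda/p_\alpha\rceil,\qquad t=\max\{\epsilon^2,\,C_0\Lambda t_*\},\qquad J=\lfloor1/(36Kt)\rfloor,
$$

where $C_0\ge1$ is a large constant depending on $\alpha$. If $J=0$, return one rollout. Otherwise start with anchor $s=x$ and repeat the following stage $J$ times.

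1. Draw $K$ candidate rollouts from $s$.
2. **If $\rho>N^{1/3}$, bisect.** Use estimates of accuracy $t/4$.
   - On each candidate, find by binary search a depth $h$ with $\hat\tau_{h-1}<3.5t\le\hat\tau_h$.
   - Move the anchor to whichever of these $K$ states has the largest $\hat\mu$.
3. **If $\rho\le N^{1/3}$, scan.** Use estimates of accuracy $\sqrt t/4$.
   - Place checkpoints every $\lfloor t/\epsilon^2\rfloor$ steps after $s$, and at depth $H$. Visit them in order, on all candidates in lockstep.
   - Discard a candidate when $\hat\Delta<-2\sqrt t$.
   - As soon as a remaining candidate has $\hat\Delta\ge2\sqrt t$, move the anchor there and end the stage.

Leave the loop if a stage finds no new anchor. Finally, draw $K$ rollouts from the anchor and return the best response seen.

### 4.2 Theoretical results

#### 4.2.1 The minimax scaling law

**Theorem 1.** *For every model in $\mathcal M(H,\epsilon)$, Algorithm 1 uses at most $N$ rollouts and satisfies*

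$$
V_N(\mathcal A_{\rm RSLG})\ge c\,G\,\Lambda^{-3/2}-C,
$$

*where $c,C>0$ depend only on $(\alpha,C_R)$.*

See Appendix B for the proof.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\rho\ge C\Lambda$, there is a model in $\mathcal M(H,\epsilon)$ on which every algorithm satisfies*

$$
V_N(\mathcal A)\le C\,G\,\Lambda^{5/2}.
$$

*In this model $R_s$ is exactly Gaussian at every state. The bound holds even for algorithms that know the model.*

See Appendix C for the proof.

**Where the exponents come from.** A gain of $G$ takes about $G^2$ stages, each spending variance $G^{-2}$. Measuring the variance to that accuracy costs $G^4$ rollouts per stage. Scanning uses $\rho$ checkpoints per stage on average, at $G^2$ rollouts each. The total is $N\approx G^4\min\{G^2,\rho\}$.

Theorem 2 says that no other method is substantially cheaper. In its model, the location creeps upward and occasionally makes a short downward excursion. An excursion that returns has spent variance but leaves no trace in the location. To avoid these excursions, the search must either catch them in progress or detect the missing variance.

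#### 4.2.2 Comparison to best-of-$N$

**Corollary 1.** *There are $c,C>0$, depending only on $(\alpha,C_R)$, such that the following hold.*

*(a) If $G\ge C\Lambda^{3/2}$, then on every model in $\mathcal M(H,\epsilon)$,*

$$
V_N(\mathcal A_{\rm RSLG})\ge V_M(\mathcal A_{\rm BoN})\quad\text{for all }M\le\exp(cG^2/\Lambda^3).
$$

*(b) On the model of Theorem 2, every algorithm has $V_N(\mathcal A)<V_M(\mathcal A_{\rm BoN})$ for all $M\ge\exp(CG^2\Lambda^5)$.*

See Appendix D for the proof. When $\epsilon\le N^{-1/6}$ and $\rho\ge\max\{N^{1/3},C\Lambda\}$, a budget of $N$ is thus worth $\exp(\tilde\Theta(N^{1/3}))$ independent samples.

#### 4.2.3 The value of tail information

Suppose each rollout also reveals an exact parameter of the state it starts from.

**Proposition 1.**

*(a) If $\mu(s)$ is revealed and $\rho\ge N^{2/3}$, Theorem 2 holds unchanged.*

*(b) If $\sigma(s)$ is revealed, the bound of Theorem 1 is attainable with $\min\{1/\epsilon,N^{1/4}\}$ in place of $G$, for every $\rho$.*

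See Appendix D for the proof. In the model of Theorem 2 we have $\mu(s)=\mathbb ER_s$. So $N$ pointwise calls to a perfect process reward model do not improve the minimax exponent, while $N$ calls to a perfect predictor of the scale do. This is in line with the experiments of Li et al. (2026), where tail-aware selection beat selection by the mean.

## 5 Discussion

Predictable Gaussian tails and gradual resolution are enough for stretched-exponential compute amplification, with no model of the dynamics. Recursive tail-guided search attains the best possible exponent.

The results have several limits. They are worst-case rates, the constants are not practical, and we report no experiments. Theorem 2 leaves out the range $\rho<C\Lambda$. It also does not cover methods that read the text or score every token at unit cost. Finally, we take the tail assumption as exact and optimize the reward model's own score. Approximate tails and imperfect reward models are natural next questions, because recursive search reaches much farther into the tail than BoN does.

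## A Proofs in Section 3

Let $f_\theta(s)=\mathbb Ee^{\theta R_s}$.

### A.1 Proof of Lemma 1

(a) The survival functions of $R_s$ and of $\mathcal N(\mu(s),w(s))$ agree above the $(1-\alpha)$-quantile of the latter. Below it, both lie in $[\alpha,1]$. Their ratio therefore lies in $[\alpha,1/\alpha]$ everywhere. The claim follows from $\mathbb Ee^{\theta R}=\int_{\mathbb R}\theta e^{\theta r}\mathbb P(R>r)\,dr$.

(b) By (a), $f_\theta$ is finite, so it is a martingale along a rollout. If $s'$ is the successor of $s$, applying (a) at both states gives

$$
\mathbb E\exp\Big(\theta\big(\mu(s')-\mu(s)\big)+\tfrac{\theta^2}2\big(w(s')-w(s)\big)\Big)\le e^{2\kappa}.
$$

On the event $w(s')>w(s)$, the integrand tends to infinity with $\theta$. By Fatou's lemma, that event has probability zero.

(c) For $u>1-\alpha$, the $u$-quantile of $R_s$ is $\mu(s)+\sigma(s)\Phi^{-1}(u)$. Since $\sigma(s)\le1$ by (b), this function of $u$ is Lipschitz on $[1-5\alpha/8,\,1-\alpha/8]$, with a constant depending only on $\alpha$.

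The empirical CDF of $m$ samples has uniform error at most $d$ with probability at least $1-2e^{-2md^2}$ (Massart, 1990). For $d\le\alpha/8$, the empirical quantiles at levels $1-\alpha/2$ and $1-\alpha/4$ then have error $O_\alpha(d)$. Solving the two linear equations for $(\mu,\sigma)$ gives $\mu$ and $\sigma^2$ to within $O_\alpha(d)$. Take $d$ to be a small multiple of $\eta$. ∎

### A.2 Proof of Lemma 2

Put $\beta=2\kappa+2$ and $\theta=\beta/\sqrt t$. Let $T$ be the first depth with $\tau_h>8t$, or $H$ if there is none. Since $\epsilon^2\le t$, we have $\tau_T\le9t$.

Consider the martingale $Y_h=f_\theta(s_h)/f_\theta(s)$, and let $E$ be the event that $Y_h\ge1/2$ for all $h\le T$. On $E$, Lemma 1(a) gives

$$
\theta\Delta_h-\theta^2\tau_h/2\ge-2\kappa-1\qquad(h\le T).
$$

Since $\tau_h$ is nonnegative and nondecreasing, this implies (2).

Stop $Y$ at $T$ or when it first falls below $1/2$, whichever is earlier. Optional stopping gives $\mathbb E[Y_T\mathbf 1_E]\ge1/2$. Lemma 1(a) at $\theta$ and $2\theta$ gives

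$$
Y_T^2\le e^{4\kappa}e^{2\theta\Delta_T-\theta^2\tau_T}\le e^{6\kappa+\theta^2\tau_T}\,\frac{f_{2\theta}(s_T)}{f_{2\theta}(s)}.
$$

Hence $\mathbb EY_T^2\le e^{6\kappa+9\beta^2}$. By Cauchy–Schwarz, $\mathbb P(E)\ge\frac14e^{-6\kappa-9\beta^2}=:p_\alpha$. ∎

## B Proof of Theorem 1

Constants here may depend on $(\alpha,C_R)$. Note that $t\le C_0\Lambda/G^2$. If $J=0$, then $G=O(\Lambda)$, and the claim follows from $\mathbb ER_x\ge-\sqrt{C_R}$. So assume $J\ge1$, which implies $t\le1/36$. Each estimate is computed from fresh rollouts, with failure probability $(NH)^{-5}$.

**Budget.** Bisection makes $O(JK\Lambda)=O(\Lambda/t)$ estimates, each costing $O(\Lambda/t^2)$. The total is $O(\Lambda^2/t^3)$, and in this mode $t\ge C_0\Lambda N^{-1/3}$.

Scanning resumes at the depth where the previous stage ended. It therefore visits at most $2\rho/t+J=O(\rho/t)$ checkpoint depths in all. Each costs $O(K\Lambda/t)$. The total is $O(\rho\Lambda^2/t^2)$, and in this mode $t\ge C_0\Lambda\sqrt{\rho/N}$.

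These bounds also absorb the candidates, the estimates at anchors and the final rollouts. For large $C_0$, both totals are at most $N$.

**One stage.** Call a stage *good* if it moves the anchor to a state with $\Delta\ge\sqrt t$ and $\tau\le9Kt$. If all earlier stages were good, they spent at most $9Kt(J-1)\le1/4-9Kt$. By Assumption 2, every current candidate then has $\tau_H\ge9Kt$.

By Lemma 2, some candidate satisfies (2), except with probability $(1-p_\alpha)^K\le(NH)^{-5}$. Suppose this happens and all estimates are accurate.

*Bisection.* The error in $\hat\tau$ is at most $t/2$, so the anchor and depth $H$ bracket the threshold. The depth found has $\tau_h\ge3t$ and $\tau_{h-1}<4t$, hence $\tau_h\le5t$. The candidate satisfying (2) has $\Delta_h\ge2\sqrt t$. The chosen state therefore has $\Delta\ge2\sqrt t-t/2\ge\sqrt t$, and the stage is good.

*Scanning.* The error in $\hat\Delta$ is at most $\sqrt t/2$, and $\tau$ grows by at most $t$ between checkpoints. The candidate satisfying (2) cannot be discarded up to its first checkpoint with $\tau\ge4t$. There it has $\Delta\ge3\sqrt t$. So some state is accepted, and any accepted state has $\Delta\ge\sqrt t$.

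It remains to bound the variance spent by scanning. Call a candidate *stalled* if $|\Delta|\le2.5\sqrt t$ at every checkpoint up to and including one with $\tau\ge8Kt$.

Let $h_0$ be the depth of the anchor, and let $h_{j+1}$ be the first checkpoint with $\tau\ge\tau_{h_j}+7t$. These increments of $\tau$ are at most $8t$. On a stalled candidate, $h_1,\dots,h_K$ therefore exist and all have $|\Delta|\le2.5\sqrt t$.

Apply Lemma 2 at $h_j$. With conditional probability at least $p_\alpha$, either $h_{j+1}$ does not exist or $\Delta_{h_{j+1}}\ge\Delta_{h_j}+6\sqrt t$. Either event rules out stalling. So a candidate stalls with probability at most $(NH)^{-5}$.

The accepted candidate has $|\Delta|\le2.5\sqrt t$ at all earlier checkpoints. If it is not stalled, it has spent at most $(8K+1)t$, and the stage is good.

**Conclusion.** After $J$ good stages, the anchor satisfies

$$
\mu(s)\ge J\sqrt t\ge\frac1{72K\sqrt t}\ge cG\Lambda^{-3/2}.
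$$

Each final rollout exceeds $\mu(s)$ with probability at least $\alpha\ge p_\alpha$. In all we have excluded at most $4N$ events, each of probability at most $(NH)^{-5}$. So the best reward is at least $J\sqrt t$ with probability at least $1/2$. It is always at least the first reward, whose absolute value has mean at most $\sqrt{C_R}$. Hence $V_N\ge\frac12J\sqrt t-\sqrt{C_R}$. ∎

## C Proof of Theorem 2

Let $D=\lceil C_1\Lambda\rceil$ and $t=t_*/D^3$, where $C_1$ is a large absolute constant. Constants inside $O(\cdot)$ are absolute and do not depend on $C_1$.

First suppose $t<\epsilon^2$, so that $1/\epsilon\le D^{3/2}G$. Take $n_0=\lceil1/(4\epsilon^2)\rceil$ steps with independent $\mathcal N(0,1/(4n_0))$ increments, then idle steps, then a final $\mathcal N(0,3/4)$ increment. The reward is the sum of the increments. At most $N$ increments are drawn at each depth. Bounding each by the maximum at its depth gives

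$$
V_N\le\big(\tfrac12\sqrt{n_0}+1\big)\sqrt{2\log N}=O(D^2G).
$$

From now on assume $t\ge\epsilon^2$, so that $t^{-1/2}\le D^{3/2}G$.

### C.1 The hard model

Let $c_0\in(0,1)$ be the absolute constant of Lemma 3 below, and put $C_2=8e/c_0$. Define

$$
b=\lfloor\rho/5\rfloor,\quad p=\frac{C_2D}{b},\quad\delta=p\sqrt t,\quad g=\lceil t/\epsilon^2\rceil,\quad n=\lceil1/t\rceil,\quad m=2Nt+1.
$$

The hypothesis $\rho\ge C\Lambda$ ensures $p\le1$. From $Nt_*^3\le1$ and $Nt_*^2\le\rho$ we get

$$
t\le D^{-3},\qquad t^2m=O(D^{-6}),\qquad tm/b=O(D^{-4}). \tag{3}
$$

Each state has a position $\mu$ and a clock $A$, both initially zero.

A *cell* is a run of $g$ steps. It starts a fresh Brownian motion at $0$ and stops it when it leaves $(-\sqrt t,\delta)$ or at time $t$, whichever is earlier. Step $j$ advances this stopped motion to time $jt/g$. The step's displacement is added to $\mu$, and the time for which the motion actually ran is added to $A$.

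The *outcome* of a cell is its total displacement, which has absolute value at most $\sqrt t$. The cell is *slow* if the motion runs for time at least $t/2$, and *fast* otherwise. A fast cell has outcome $\delta$ or $-\sqrt t$.

A trajectory is generated as follows.

1. It runs up to $nb$ cells, grouped into $n$ *layers* of $b$ cells.
2. The last step of each cell includes a coin toss. The probability of heads is $0$ if $A<1/4$, is $1$ if $A\ge1/2$, and otherwise is
$$q(A)=\big(1+e^{-8D(A-3/8)}\big)^{-1}.$$
After heads, no further cells are run.
3. If it completes all $nb$ cells with $A<1/4$, it *escapes*. It then runs Brownian motion, in steps of duration at most $\epsilon^2$, until $A=1/4$.
4. All remaining steps are idle. The reward is $\mu+\sqrt{1-A}\,Z$, with a fresh standard normal $Z$.

The non-idle part takes at most $(4b+1)/\epsilon^2\le H$ steps. Each step adds at most $\epsilon^2$ to $A$, and the final clock lies in $[1/4,\,1/2+t]$.

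From any state, the position follows a Brownian motion up to a stopping time, and the reward completes that motion to clock $1$. By the strong Markov property, $R_s\sim\mathcal N(\mu(s),1-A(s))$. So the model belongs to $\mathcal M(H,\epsilon)$.

Without an escape, every position is at most $nb\delta\le2C_2D/\sqrt t$. Our task is to show that no algorithm is likely to produce an escape.

**Lemma 3.** *There is an absolute $c_0>0$ such that, for every $p\le1$ and each $o\in\{\delta,-\sqrt t\}$, a fresh cell is slow with outcome $o$ with probability at least $c_0p$.*

*Proof.* The motion $B$ hits $-\sqrt t/2$ before $\delta$ with probability $\delta/(\delta+\sqrt t/2)\ge2p/3$. Conditioned on this, $\delta-B$ is a three-dimensional Bessel process until the hit, that is, a Brownian motion plus a positive drift (Revuz and Yor, 1999). So the hit occurs by time $t/4$ with conditional probability at least $2\bar\Phi(1)$.

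Next require the path to stay within $\sqrt t/4$ of that point for time $t/2$. In a further time $t/4$, require it to reach $\sqrt t$ before $-\sqrt t$ if $o=\delta$, and to reach $-\sqrt t$ before $0$ otherwise. By Brownian scaling, each of these two continuations has a positive absolute probability. Each gives a slow cell with outcome $o$. ∎

### C.2 Smoothing and a typical event

In the *smoothed model*, every coin has heads probability $q(A)$, the extra motion after an escape is omitted, and the final noise has variance $v=\max\{1-A,1/4\}$. Couple the two models until an escape occurs or a coin differs. Each coin differs with probability at most $e^{-D}$. So the probability of an escape in the original model exceeds that in the smoothed model by at most $NHe^{-D}$. We now work in the smoothed model.

The generated states form a tree. Label a node $(i,h)$ if rollout $i$ generated it at depth $h$. Fix $i^*\le N$ and consider only the first $i^*$ rollouts. Let $I(z)$ be the set of those whose trajectory contains node $z$.

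For rollout $i$, let $Z_i$ be its standardized final noise and $v_i$ the variance of that noise. Among the coins that it tosses itself, let $\chi_i\in\{0,1\}$ be the number of heads and $\Pi_i$ the sum of the heads probabilities. Define

$$
U_i=\frac{Z_i}{\sqrt{v_i}},\qquad S_i=8D(\chi_i-\Pi_i)+\frac{1-Z_i^2}{2v_i}.
$$

Let $o_i(z)$ be the outcome of the cell starting at $z$ on trajectory $i$, or zero if there is no such cell.

Let $\mathcal G$ be the event that both of the following hold, for a suitable absolute constant $C_3$.

- Every rollout has $Z_i^2\le2D$, $\Pi_i\le D+1$ and $v_i\ge0.4$.
- For all nodes $z,z'$, writing $I=I(z)\setminus I(z')$,

$$
\Big|\sum_{i\in I}U_i\Big|\le C_3D\sqrt{|I|},\qquad
\Big|\sum_{i\in I}o_i(z)U_i\Big|\le C_3D\sqrt{t|I|},\qquad
\Big|\sum_{i\in I(z)}S_i\Big|\le C_3D^2\sqrt{|I(z)|}. \tag{4}
$$

**Lemma 4.** $\mathbb P(\mathcal G^c)\le(NH)^{O(1)}e^{-D}$.

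*Proof.* Condition on everything generated before rollout $i$. All its coins but the last are tails, so $\mathbb P(\Pi_i>u+1)\le e^{-u}$. The event $v_i<0.4$ requires a tail at a clock of at least $1/2$ somewhere in the tree. Together with the Gaussian tail bound, this handles the first condition.

For fixed labels $z,z'$, membership of rollout $i$ in $I$ or $I(z)$ is decided before it is drawn. Each of $U_i$, $o_i(z)U_i/\sqrt t$ and $S_i/D$ is conditionally centered and has exponential tails with absolute constants. Call any one of them $\xi_i$. There are then absolute $c,C$ such that, for $|\lambda|\le c$,

$$
\mathbb E\exp\Big(\lambda\sum_{i\in I}\xi_i-C\lambda^2|I|\Big)\le1,
$$

and likewise for $I(z)$. Apply Markov's inequality at level $e^D$ with $\lambda=\pm c/\sqrt r$, for each possible size $r\le N$. A union bound over sizes and labels gives (4). ∎

### C.3 Slow cells cannot be ruled out

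Fix a label $(i^*,h)$, where $h$ is a depth at which a layer ends. Let $\mathcal E$ be the event that:

- rollout $i^*$ generates this node;
- all $b$ cells of that layer are run on its trajectory;
- the first node $u$ of the layer has $|I(u)|\le m$.

Consider one of these cells, with nodes $z_0,\dots,z_g$. Its *main* rollouts are $I(z_g)$, and its *side* rollouts are $I(z_0)\setminus I(z_g)$. Its *cluster* consists of all steps in the tree that descend from $z_0$ and lie within $g$ steps of it.

Call the cell *light* if it has at most $2m/b$ side rollouts. A rollout is a side rollout of at most one of the cells. So on $\mathcal E$, at least $b/2$ cells are light.

Let $\mathcal Y$ consist of the seed, the coins and the rewards. It determines the tree, the event $\mathcal E$ and the light cells. Let $X$ be the *content* of the tree, meaning the displacement and running time of every step.

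For a fixed seed, tree and set of coin results, the joint law of the content and the rewards $R$ is

$$
\mathbf 1\{\text{the algorithm builds this tree from }R\}\ \nu(dX)\ \mathcal L(X)\ dR. \tag{5}
$$

Here $\mathcal L$ is the likelihood of the coins and rewards. The measure $\nu$ runs the cell dynamics on the fixed tree, and under it each cluster is independent of the remaining content. The indicator does not involve $X$.

For a cell $c$, let $\mathcal H_c$ consist of $\mathcal Y$, the content outside its cluster, and its outcome $o$ along $z_0,\dots,z_g$.

**Lemma 5 (Insertion).** *On the event that $\mathcal E$ holds and $c$ is light,*

$$
\mathbb P(c\text{ is slow}\mid\mathcal H_c)\ \ge\ \frac{c_0p}{e}\,\mathbb P(c\text{ is fast},\ \mathcal G\mid\mathcal H_c).
$$

*Proof.* We may assume $o\in\{\delta,-\sqrt t\}$, since otherwise the right side vanishes. Let $\nu_o$ be the law of the cluster under $\nu$, given the outcome $o$. By (5), its law given $\mathcal H_c$ is proportional to $\mathcal L\,d\nu_o$. By Lemma 3, $\nu_o(\text{slow})\ge c_0p$.

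Fix a cluster content $\omega$ for which $c$ is fast and $\mathcal G$ holds. Draw $\omega'$ from $\nu_o$ conditioned on $c$ being slow. We will show that

$$
\mathbb E_{\omega'}\log\frac{\mathcal L(\omega')}{\mathcal L(\omega)}\ge-1. \tag{6}
$$

Jensen's inequality then gives $\int_{\rm slow}\mathcal L\,d\nu_o\ge(c_0p/e)\,\mathcal L(\omega)$. Integrating over these $\omega$ proves the lemma.

Below, $Z_i$, $U_i$, $S_i$ and the other rollout quantities are evaluated at $\omega$.

*Effect on one rollout.* Replacing $\omega$ by $\omega'$ affects only rollouts in $I(z_0)$. From the end of the cell onward, it shifts the position on trajectory $i$ by some $y_i$ and the clock by some $a_i$. These satisfy $|y_i|\le2\sqrt t$ and $|a_i|\le t$.

Consider an affected coin with heads probability $q$, and put $\lambda=8Da_i$, so that $|\lambda|\le1$. Its log-likelihood changes by

$$
\lambda\mathbf 1_{\rm heads}-\log(1-q+qe^{\lambda})\ \ge\ \lambda(\mathbf 1_{\rm heads}-q)-\lambda^2q. \tag{7}
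$$

By Taylor expansion, the log-likelihood of the reward changes by

$$
-\frac12\log\Big(1-\frac{a_i}{v_i}\Big)-\frac{(\sqrt{v_i}Z_i-y_i)^2}{2(v_i-a_i)}+\frac{Z_i^2}2
=y_iU_i+a_i\frac{1-Z_i^2}{2v_i}+O\big(D(y_i^2+a_i^2)\big). \tag{8}
$$

*Main rollouts.* The outcome is unchanged, so $y_i=0$, and all $a_i$ equal one value $a$. Except for the rollout that generated $z_g$, all coins tossed by a main rollout are affected. For that one rollout, the linear terms of (7) and (8) differ from $aS_i$ by $O(D^2t)$. The total change is therefore at least

$$
a\sum_{i\in I(z_g)}S_i-O(D^2t+D^3t^2m)\ \ge\ -O\big(D^2t\sqrt m+D^3t^2m\big)=-O(D^{-1}),
$$

by (4) and (3).

*Side rollouts.* Let $I$ be the set of side rollouts. By (3), $t|I|=O(D^{-4})$. By (7) and (8), their total change is at least

$$
\sum_{i\in I}y_iU_i-O(D^2t|I|)=\sum_{i\in I}y_iU_i-O(D^{-2}).
$$

Here $y_i=o_i'-o_i(z_0)$, where $o_i'$ is the outcome under $\omega'$. By (4), the terms $o_i(z_0)U_i$ sum to $O(D^{-1})$.

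For the remaining terms, let $d_j$ be the mean, over $\omega'$, of the displacement on the step $z_{j-1}\to z_j$. Once a branch leaves the path $z_0,\dots,z_g$, its displacements are martingale increments that the conditioning does not affect. Hence

$$
\mathbb E_{\omega'}\sum_{i\in I}o_i'U_i=\sum_{j=1}^{g-1}d_j\sum_{i\in I(z_j)\setminus I(z_g)}U_i. \tag{9}
$$

By (4), each inner sum is $O(D\sqrt{|I|})$.

To bound $\sum_j|d_j|$, multiply the $j$th displacement of a fresh cell by the sign of $d_j$ and add. The result is a Brownian integral with quadratic variation at most $t$, so its moment generating function is at most $e^{\lambda^2t/2}$. By Jensen's inequality, its mean given any event $F$ is at most $\sqrt{2t\log(1/\mathbb P(F))}$.

Take $F=\{\text{slow with outcome }o\}$. Then $\mathbb P(F)\ge c_0p\ge1/H$, so $\sum_j|d_j|\le\sqrt{2Dt}$. It follows that (9) is $O(D^{3/2}\sqrt{t|I|})=O(D^{-1/2})$.

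Altogether, the left side of (6) is at least $-O(D^{-1/2})$. This is at least $-1$ when $C_1$ is large. ∎

**Lemma 6.** $\mathbb P(\mathcal E,\ \text{all }b\text{ cells are fast})\le2^{-D}+2\,\mathbb P(\mathcal G^c)$.

*Proof.* Let $W$ be the number of light cells that are slow, and put $\pi_r=\mathbb P(\mathcal E,W=r)$. Consider the event that $\mathcal E$ holds, $c$ is light, and exactly $r$ other light cells are slow. It is determined by $\mathcal H_c$. Multiply Lemma 5 by its indicator, take expectations and sum over $c$. This gives

$$
(r+1)\pi_{r+1}\ge\frac{c_0p}{e}\Big(\frac b2-r\Big)\mathbb P(\mathcal E,\,W=r,\,\mathcal G).
$$

Since $b\ge C_2D\ge4D$, for $r<D$ the coefficient on the right is at least $c_0pb/(4e)=2D$. Hence $\pi_r\le\pi_{r+1}/2+\mathbb P(\mathcal G^c)$. Iterating $D$ times bounds $\pi_0$ as claimed. ∎

### C.4 Completing the proof

Suppose a trajectory escapes. Its clock after the last cell is below $1/4$, so it has fewer than $1/(2t)\le n/2$ slow cells. More than $n/2$ of its layers therefore contain only fast cells.

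Let $i_j$ be the rollout that generated the last node of its $j$th layer, and set $i_0=1$. Then $i_0\le i_1\le\dots\le i_n\le N$. So some layer $j$ with only fast cells has $i_j-i_{j-1}\le2N/n\le2Nt$.

No rollout before $i_{j-1}$ contains the first node of that layer. So at most $m$ of the first $i_j$ rollouts contain it. The event of Lemma 6 thus occurs for the label of the layer's last node.

There are at most $NH$ labels. By Lemmas 4 and 6 and the coupling, the probability of an escape in the original model is at most $(NH)^{O(1)}2^{-D}$. For large $C_1$, this is at most $(NH)^{-2}$.

Let $\Xi$ be the sum of the absolute displacements of all steps generated after an escape. There are at most $NH$ such steps, so $\|\Xi\|_2\le NH$. Since $\Xi=0$ without an escape, Cauchy–Schwarz gives $\mathbb E\,\Xi\le1$.

Every reward is at most $nb\delta+\Xi+\max_i|Z_i|$. Therefore

$$
V_N(\mathcal A)\le\frac{2C_2D}{\sqrt t}+1+\sqrt{2\log(2N)}=O(D^{5/2}G).\qquad∎
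$$

## D Proofs in Sections 4.2.2 and 4.2.3

### D.1 Proof of Corollary 1

By Jensen's inequality and Lemma 1(a),

$$
V_M(\mathcal A_{\rm BoN})\le\inf_{\theta>0}\Big\{\frac{\log M+\kappa}{\theta}+\frac\theta2\Big\}=\sqrt{2\log(M/\alpha)}.
$$

Comparing with Theorem 1 gives (a).

In the model of Theorem 2, $R_x$ is standard normal. So $V_M(\mathcal A_{\rm BoN})\ge c\sqrt{\log M}$ for an absolute $c>0$. Comparing with Theorem 2 gives (b). ∎

### D.2 Proof of Proposition 1

(a) The case $t<\epsilon^2$ in Appendix C did not restrict what the algorithm observes. In the other case, $m\le2N^{2/3}D^{-3}+1$. The hypotheses on $\rho$ then give $b\ge4m$.

Now call a cell light if it has no side rollouts and no rollout starts at any of $z_1,\dots,z_{g-1}$. Each rollout in $I(u)$ disqualifies at most two cells, so at least $b/2$ cells are light. Add the revealed locations to $\mathcal Y$.

These locations depend on the cluster of a light cell only through its outcome $o$. Lemma 5 holds $o$ fixed, so the indicator in (5) is unchanged when that cluster is resampled. The rest of Appendix C applies as written.

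(b) Run Algorithm 1 in bisection mode with $t=\max\{\epsilon^2,C_0\Lambda N^{-1/2}\}$. Read each $w$ exactly, at the cost of one rollout, and estimate $\mu$ to accuracy $\sqrt t/4$.

The budget is $O(\Lambda^2/t^2)$, which is at most $N$ for large $C_0$. On the events used in Appendix B, each stage gains at least $2\sqrt t-\sqrt t/2$ and spends at most $5t$. The conclusion of Appendix B then gives the claim. ∎
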